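# Exact Decoding without Expansion: Odd Cycles in Randomly Sparsified Vertex-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph assignment scheme for gradient coding, data blocks are vertices, machines are edges, and stragglers delete edges. Optimal decoding is exact on every non-bipartite component of the surviving graph. Glasgow and Wootters showed that good spectral expanders retain a non-bipartite giant component. We ask which vertex-transitive graphs do so, and how reliably. For bounded degree, the answer is governed by the least number $\tau$ of edges whose removal makes the graph bipartite. At every supercritical straggler rate, a linear-size bipartite component appears with probability at most $Ce^{-c\tau}$, even if an adversary then deletes $c\tau$ more edges. The whole surviving graph is bipartite with probability $e^{-\Theta(\tau)}$. A given block lies in a bipartite component of size at least $k$ with probability at most $Ce^{-ck\tau/n}$. No expansion is assumed. The main tool is a three-point inequality for bond percolation on arbitrary finite graphs.

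## I. Introduction

Suppose that a parameter server wants the sum of the gradients of $n$ data blocks, and that some of its machines fail to respond. In the *graph assignment schemes* of Glasgow and Wootters [GW], the blocks are the vertices of a $d$-regular graph $G=(V,E)$. Each edge is a machine, which returns the sum of the gradients at its endpoints. If machines straggle independently with probability $p$, the survivors form a random subgraph $G(p)$.

Optimal decoding gives block $v$ the weight $\alpha^*_v$, where $\alpha^*$ is the orthogonal projection of the all-ones vector $\mathbf 1$ onto the span of $\{e_u+e_v: uv\in G(p)\}$. By [GW, Section III]:

- on a non-bipartite component, $\alpha^*_v=1$;
- on a bipartite component with sides $L$ and $R$, $|\alpha_v^*-1|=\big||L|-|R|\big|/(|L|+|R|)$.

Thus one odd cycle makes decoding exact on a whole component. The analysis in [GW] uses vertex-transitivity to make the code unbiased, and spectral expansion to put an odd cycle in the giant component. We study what happens without expansion. The odd cycles may then all be long, so that no local argument can find them.

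**Definition I.1 (Frustration Index).** The *frustration index* $\tau(G)$ is the least number of edges whose deletion makes $G$ bipartite.

**Definition I.2 (Supercritical Straggler Rate).** A rate $p\in(0,1-\epsilon]$ is *$\epsilon$-supercritical* for $G$ if, with probability at least $\epsilon$, the graph $G(p+\epsilon)$ has a component with at least $\epsilon n$ vertices.

This condition is preserved when $\epsilon$ decreases. One way to lose every odd cycle is for the $\tau(G)$ edges of an optimal set to straggle together, which has probability $p^{\tau(G)}$. However, a barely supercritical $G(p)$ may have lost most of its edges, and so might offer much cheaper ways.

**Question 1.** *In a vertex-transitive graph, does the giant component contain an odd cycle throughout the supercritical range? Is it essentially as hard to make it bipartite as to make $G$ bipartite?*

### A. Contributions

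We answer both parts affirmatively for all connected, non-bipartite, vertex-transitive graphs of bounded degree. Write $\tau=\tau(G)$.

1. **Odd cycles under random stragglers.** The probability that $G(p)$ is bipartite is $e^{-\Theta(\tau)}$, and the size of a bipartite component has an exponential tail at scale $n/\tau$ (Theorem III.1).

2. **Robustness to further adversarial stragglers.** The giant component has frustration index $\Theta(\tau)$. An adversary who sees the random stragglers therefore saves only a constant factor in making it bipartite.

3. **A three-point inequality.** Conditioning two sets to be disconnected cannot make a third set much more likely to be cut off from both (Theorem IV.1). This lets us take a union bound over colorings at almost no cost.

4. **Consequences for decoding.** The expected decoding error is approximated by a local quantity, and the covariance of $\alpha^*$ has norm $O((n/\tau)^2)$ (Corollary VII.1).

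### B. Related Work

| Result | Graphs | Straggler rates | Failure probability | Further deletions |
|---|---|---|---|---|
| [GW, Cor. IV.4] | Spectral expanders | Under spectral conditions | $6/n$ | – |
| [GKK] | Complete graphs | $1-p=(1+\epsilon)/n$ | $o(1)$ | $\Theta(\epsilon^3 n)$ |
| Theorem III.1 | Vertex-transitive, bounded degree | All supercritical | $Ce^{-c\tau}$ | $\Theta(\tau)$ |

*Table I. Results on non-bipartiteness of the giant component. In the last row, failure means that a linear-size bipartite component exists.*

Gradient coding was introduced in [TLDK], and approximate versions in [RTTD, CPE]. Optimal decoding for sparse random assignments is studied in [DGM]. The closest result to ours is [GW, Corollary IV.4], whose proof uses two-sided spectral expansion. It does not need transitivity and has explicit constants. We do not optimize ours.

The emergence of topologically nontrivial cycles has been studied on tori [DKS] and on other finite graphs [WP]. Uniqueness of the giant is known for expanders [ABS] and for supercritical transitive graphs of bounded degree [EH1]. Uniqueness in the bipartite double cover is the qualitative phenomenon behind our theorem, but it gives neither the rate nor the robustness.

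Diskin, Easo, Radhakrishnan, Sudakov and Tassion [DERST] recently proved supercritical sharpness on infinite transitive graphs; see also [DLRSV]. Our Proposition IV.3 is a finite counterpart of their estimate. We use it as a tool and claim no novelty for its statement. They also use fully open balls in a sprinkled layer, as we do. Such estimates concern the separation of *given* sets. Bipartiteness has no given terminals, and the main difficulty here is the sum over all possible components and colorings.

Other three-point inequalities appear in work of Gladkov [Gl], including $\Pr[abc]^2\le 8\Pr[ab]\Pr[ac]\Pr[bc]$ for connection events. Ours concerns disconnection and has no multiplicative constant.

### C. Organization

Section II collects preliminaries. Section III states the main theorem and derives it from Proposition III.4. Section IV proves the three-point inequality, Section V treats a single coloring, and Section VI proves Proposition III.4. Section VII returns to the decoding error. Two standard sharp-threshold arguments are deferred to the appendix.

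### D. Notation

Surviving edges are *open* and deleted edges are *closed*. We write $A\leftrightarrow B$ if an open path, possibly of length zero, joins $A$ to $B$. The union of the components meeting $A$ is $K(A)$, and $K_v=K(\{v\})$. The edge boundary of $U$ is $\partial U$, and
$$\operatorname{cut}(A,B)=\min\{|\partial U|:A\subseteq U,\ U\cap B=\emptyset\}.$$
An event is *decreasing* if closing edges preserves it. Constants $c,C>0$ may change from line to line. They depend only on $d$, $\epsilon$, and the parameter $\delta$ where it appears.

## II. Preliminaries

Let $\Pr_t$ be the law under which each edge is closed independently with probability $e^{-t}$. The union of independent samples from $\Pr_s$ and $\Pr_t$ has law $\Pr_{s+t}$. Besides Russo's formula and the Harris, McDiarmid and Efron–Stein inequalities, we use three published facts.

- **(F1)** [Gr, Theorem 2.38]. If $\mathcal D$ is decreasing and $\lambda\ge1$, then $\Pr_{\lambda t}[\mathcal D]\le \Pr_t[\mathcal D]^\lambda$.
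- **(F2)** [BHK, Theorem 1.3 and the preceding Remark 1]. Let edges be open independently with arbitrary probabilities, and let $A,X$ be disjoint vertex sets. Conditionally on $A\not\leftrightarrow X$, increasing functions of $K(A)$ are nonnegatively correlated.
- **(F3)** [Ta, Corollary 1.2]. Let $P(q)$ be the probability of an increasing event when edges are open with probability $q$. Let $\iota(q)$ be the largest probability that a given edge is pivotal. Then $P'\ge c_0P(1-P)\log(1/\iota)$ for a universal $c_0>0$.

From now on, $G$ is connected, vertex-transitive and $d$-regular, and $p$ is $\epsilon$-supercritical. Set
$$t_i=-\log(p+\epsilon)+\frac{i\epsilon}{10},\qquad t_*=-\log p,\qquad \gamma=\frac{\epsilon}{10(1+\log(1/\epsilon))}.$$
Then $t_*\ge t_{10}$, and $1+\gamma\le t_{i+1}/t_i\le2$ for $1\le i\le 8$.

The *double cover* $\widetilde G$ has vertex set $V\times\{\pm1\}$, with $(u,\sigma)$ adjacent to $(v,-\sigma)$ whenever $uv\in E$. It is vertex-transitive, and it is connected when $G$ is non-bipartite. The following lemma is proved in the appendix.

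**Lemma II.1.** *Suppose that $G$ is non-bipartite. For every $\eta>0$ there is $R(\eta)$, depending only on $\eta$ and $\epsilon$, such that in both $G$ and $\widetilde G$, any vertex sets $S,T$ of size at least $R(\eta)$ satisfy $\Pr_{t_2}[S\not\leftrightarrow T]\le\eta$.*

## III. Bipartite Components under Random and Adversarial Stragglers

**Theorem III.1.** *For all $d$ and $\epsilon$ there are $c,C,k_0>0$ with the following property. Let $G$ be a connected, vertex-transitive, $d$-regular graph with $n$ vertices and frustration index $\tau$. Let $p$ be $\epsilon$-supercritical for $G$.*

1. *For every vertex $v$ and every $k\ge1$,*
$$\Pr[K_v\text{ is bipartite and }|K_v|\ge k]\le Ce^{-ck\tau/n}.$$
2. *With probability at least $1-Ce^{-c\tau}$, the following holds for every set $F$ of at most $c\tau$ edges: fewer than $\epsilon n$ vertices lie in bipartite components of $G(p)-F$ of size greater than $k_0$.*
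3. *With probability at least $1-Ce^{-c\tau}$, the graph $G(p)$ has frustration index at least $c\tau$, and so does each of its components with at least $2\epsilon n$ vertices.*

**Corollary III.2.** *If $G$ is also non-bipartite, then with probability tending to $1$ as $n\to\infty$, the graph $G(p)$ has a component with at least $\epsilon n$ vertices, and all such components are non-bipartite.*

The corollary is deduced in the appendix.

**Remark III.3 (Tightness).** The graph $G(p)$ is bipartite with probability at least $p^\tau$, and $\tau$ deletions always make it bipartite. So for fixed $p$, statement 3 is optimal up to the constants. For example, $\tau=DL^{D-1}$ for the torus $(\mathbb Z/L\mathbb Z)^D$ with $L$ odd. In general $\tau\ge n(d+\lambda_{\min})/4$, where $\lambda_{\min}$ is the least adjacency eigenvalue. Thus two-sided expanders have $\tau=\Theta(n)$.

Neither hypothesis can be dropped. A two-sided expander of logarithmic girth becomes a forest with high probability when $p$ is a constant close enough to $1$. Without transitivity, take a bipartite expander and a matching of about $\sqrt n$ edges. Join the ends of each matching edge by a new path of even length about $\sqrt n$. Then $\tau$ has order $\sqrt n$, but with high probability every new path is broken and $G(p)$ is bipartite.

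We now state two ingredients and prove Theorem III.1 from them. The theorem is trivial for bounded $\tau$. We therefore assume that $\tau$, and hence $n\ge2\tau/d$, is sufficiently large.

Write $G(p)=\omega=\omega_0\cup\zeta$, where $\omega_0\sim\Pr_{t_8}$ and $\zeta\sim\Pr_{t_*-t_8}$ are independent. Given a radius $r$, let $\Lambda_v$ be the subgraph of $G$ induced by the ball of radius $r$ around $v$. Put $b=(d+1)^{2r}$, which bounds the size of a ball of radius $2r$.

Call $v$ *active* if every edge of $\Lambda_v$ is open in $\zeta$. Let $\pi$ be the probability of this event. It is bounded below in terms of $d,\epsilon,r$. Call an active vertex *$F$-bad* if $\Lambda_v$ contains no edge of $F$ and lies in a bipartite component of $\omega-F$.

**Proposition III.4.** *For every $\delta>0$ there are $r,c,C$ such that, with probability at least $1-Ce^{-c\tau}$, every $F$ with $|F|\le c\tau$ has at most $\delta\pi n$ $F$-bad vertices.*

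The second ingredient is a pattern theorem in the spirit of [Ma]. Let $N(K)$ be the set of vertices within distance $r$ of $K$ in $G$.

**Lemma III.5.** *Fix $X\subseteq V$ and $F\subseteq E$. Let $K$ be the union of the components of $\omega-F$ meeting $X$, and let $a$ be the number of active vertices in $N(K)$. For every $m>0$,*
$$\Pr\big[\,|N(K)|\ge m,\ a\le\pi|N(K)|/4\,\big]\le e^{-\pi m/(4b)}.$$

*Proof (Theorem III.1).* Take $r$ from Proposition III.4 with $\delta=\epsilon/64$.

*Statements 2 and 3.* Consider the pairs $(X,F)$ with $|F|\le c\tau$ and either $|X|\le n/k_0$ or $X=V$. Since $\tau\le dn/2$, there are at most $e^{\pi\epsilon n/(8b)}$ such pairs if $k_0$ is large and $c$ is small. Apply Lemma III.5 and a union bound. Except with probability $e^{-\pi\epsilon n/(8b)}$, every such pair with $|K|\ge\epsilon n$ has $a>\pi\epsilon n/4$.

At most $b|F|\le\pi\epsilon n/8$ balls contain an edge of $F$, again for small $c$. Every other active ball meeting $K$ lies inside $K$. If all components in $K$ were bipartite, there would be more than $\pi\epsilon n/8$ $F$-bad vertices. By Proposition III.4, with probability at least $1-Ce^{-c\tau}$ this happens for none of the pairs with $|K|\ge\epsilon n$.

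Taking $X$ to contain one vertex from each bipartite component of size greater than $k_0$ gives statement 2. Taking $X=V$ gives $\tau(G(p))\ge c\tau$. Finally, deleting at most $c\tau$ edges splits a component into at most $c\tau+1$ pieces. The pieces of size at most $k_0$ cover at most $k_0(c\tau+1)\le\epsilon n$ vertices. By statement 2, a component with at least $2\epsilon n$ vertices cannot become bipartite in this way.

*Statement 1.* The idea is that if one large bipartite component were cheap, then many of them would be cheap too. For $m\le n$, let $\mathcal E_m(v)$ be the event that

- $K_v$ is bipartite,
- $m\le|N(K_v)|<2m$, and
- $K_v$ contains at least $\pi m/4$ active vertices.

Suppose that its probability is $e^{-x}>0$, and let $j=\lceil n/(4m)\rceil$. Choose independent uniform vertices $v_1,\dots,v_j$. Independently for each $i$, sample a copy $\xi_i$ of $(\omega_0,\zeta)$ conditioned on $\mathcal E_m(v_i)$. Let $K_i$ be the component of $v_i$ in $\xi_i$.

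We overlay these samples to form a configuration $\xi$. An edge takes its state from $\xi_i$, where $i$ is least such that the edge has an endpoint in $K_i$. If there is no such $i$, it takes its state from an independent unconditioned sample.

*The law of $\xi$ has relative entropy at most $jx$ with respect to the unconditioned law.* By convexity we may fix the $v_i$. Let $\xi^{(i)}$ be the overlay built from $\xi_i,\dots,\xi_j$ alone, and let $D_i$ be its relative entropy, so that $D_{j+1}=0$. Let $\Gamma$ record the component of $v_i$ and the states of all edges touching it. It is the same in $\xi^{(i)}$ as in $\xi_i$, so its law has relative entropy at most $x$. Given $\Gamma$, the remaining edges have the product law under the unconditioned measure, whereas in $\xi^{(i)}$ they follow a marginal of $\xi^{(i+1)}$. The chain rule gives $D_i\le x+D_{i+1}$, as required.

*The configuration $\xi$ has many $\emptyset$-bad vertices.* Let $K_i'=K_i\setminus\bigcup_{i'<i}K_{i'}$. Every edge leaving $K_i'$ is closed in $\xi$, and the edges inside $K_i'$ agree with $\xi_i$. Hence $K_i'$ is a union of bipartite components. An active vertex $u\in K_i$ of $\xi_i$ is therefore $\emptyset$-bad in $\xi$, unless $u\in N(K_{i'})$ for some $i'<i$. By independence and transitivity, this exception has probability at most $(j-1)2m/n\le1/2$.

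The $K_i'$ are disjoint, so the expected number of $\emptyset$-bad vertices is at least $j\pi m/8\ge\pi n/32$. This number never exceeds $n$, so it exceeds $\pi n/64$ with probability at least $\pi/64$.

By Proposition III.4, the same event has unconditioned probability at most $Ce^{-c\tau}$. The inequality $D(\mu\|\nu)\ge\mu(\mathcal A)\log(1/\nu(\mathcal A))-\log2$ now gives $jx\ge c\tau-C$. Since $j\le2n/m$, we obtain
$$\Pr[\mathcal E_m(v)]\le Ce^{-cm\tau/n}.$$

We may assume $k\tau/n\ge1$. Sum this bound over $m=k,2k,4k,\dots$. The only remaining case is that $K_v$ has at most $\pi|N(K_v)|/4$ active vertices. By Lemma III.5 with $X=\{v\}$ and $F=\emptyset$, that case contributes at most $e^{-\pi k/(4b)}\le e^{-ck\tau/n}$. ∎

*Proof (Lemma III.5).* Greedily partition $V$ into $b$ classes so that vertices in one class have disjoint balls. Fix a class $i$. Explore $K$ from $X$, testing only edges incident to vertices already reached. Whenever a ball of class $i$ is reached for the first time, immediately inspect its edges in $\zeta$.

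None of those edges has been tested before, so the center is active with conditional probability $\pi$. Also $e^{\pi/2}(1-\pi+\pi/e)\le1$. If $m_i$ balls are inspected and $a_i$ of their centers are active, it follows that $\mathbb E\,e^{\pi m_i/2-a_i}\le1$. Hölder's inequality over the classes gives $\mathbb E\,e^{(\pi|N(K)|/2-a)/b}\le1$. Markov's inequality completes the proof. ∎

## IV. A Three-Point Inequality

In this section $H$ is any finite graph.

**Theorem IV.1.** *Let the edges of $H$ be open independently, with arbitrary probabilities. For disjoint vertex sets $A,B,S$, let $\mathcal D_A$ be the event $A\not\leftrightarrow B\cup S$, and define $\mathcal D_B,\mathcal D_S$ likewise. Let $\mathcal D$ be the event that the three sets are pairwise disconnected. Then*
$$\Pr[\mathcal D]\le\Pr[\mathcal D_A]^{1/2}\,\Pr[\mathcal D_B]^{1/2}\,\Pr[\mathcal D_S]^{1/3}.$$

The last exponent cannot be raised to $1/2$. For the leaves of a three-edge star with edge probabilities $1/2$, that would assert $1/2\le(5/8)^{3/2}$, which is false.

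*Proof.* By continuity, assume that all edge probabilities are less than $1$. Fix $0<\sigma<1/3$. We show by induction on the number of edges that
$$\Phi:=\log\Pr[\mathcal D]-\tfrac12\log\Pr[\mathcal D_A]-\tfrac12\log\Pr[\mathcal D_B]-\sigma\log\Pr[\mathcal D_S]\le0.$$
The theorem follows as $\sigma\uparrow1/3$.

Suppose first that no edge joins $S$ to a vertex outside $A\cup B\cup S$. Let $x$ and $y$ be the probabilities that all $S$–$A$ edges and all $S$–$B$ edges, respectively, are closed. Let $z$ be the probability that $A\not\leftrightarrow B$ in $H-S$. The four probabilities in $\Phi$ are $xyz$, $xz$, $yz$ and $xy$. Thus $\Phi=(\frac12-\sigma)\log(xy)\le0$.

Otherwise, take an edge $e$ from $S$ to some $w\notin A\cup B\cup S$. Regard $\Phi$ as a function of the probability $u\in[0,1]$ that $e$ is open. The values $u=0$ and $u=1$ correspond to the triples $(A,B,S)$ and $(A,B,S\cup\{w\})$ in $H-e$. By induction, $\Phi(0),\Phi(1)\le0$. It suffices to show that $\Phi$ attains its maximum at an endpoint.

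The four probabilities are positive, non-increasing, affine functions of $u$. Denote their negative logarithmic derivatives by $g,g_A,g_B,g_S$. For $u<1$, Russo's formula gives
$$(1-u)g=\Pr[w\leftrightarrow A\mid\mathcal D]+\Pr[w\leftrightarrow B\mid\mathcal D],\qquad (1-u)g_A=\Pr[w\leftrightarrow A\mid\mathcal D_A],$$
and similarly for $g_B$.

On $\mathcal D_A$, the conditional probability of $\mathcal D$ given $K(A)$ is the probability that $B\not\leftrightarrow S$ in $H-K(A)$. This increases with $K(A)$. So (F2) gives $\Pr[w\leftrightarrow A\mid\mathcal D]\ge\Pr[w\leftrightarrow A\mid\mathcal D_A]$, and the same holds for $B$. With $h=(g_A+g_B)/2$, we therefore have
$$g\ge2h,\qquad \Phi'=-g+h+\sigma g_S,\qquad \Phi''=-g^2+\tfrac12(g_A^2+g_B^2)+\sigma g_S^2.$$

If $\Pr[\mathcal D_S]$ is constant in $u$, then $\Phi'\le0$ and we are done. Otherwise $g_S>0$ everywhere. At an interior critical point we have $g=h+\sigma g_S$, so $h\le\sigma g_S$. Consequently
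$$\Phi''\ge-(h+\sigma g_S)^2+h^2+\sigma g_S^2\ge\sigma(1-3\sigma)g_S^2>0.$$
Hence there is no interior maximum. ∎

Write $Z_t(A,B)=\Pr_t[A\not\leftrightarrow B]$. This is zero when $A$ and $B$ intersect.

**Corollary IV.2.**

1. *If $\Pr_t[S\not\leftrightarrow A\cup B]\le\eta$, then*
$$Z_t(A\cup S,B)+Z_t(A,B\cup S)\le(1+\eta^{1/3})Z_t(A,B).$$
2. *Let $(S_w)_{w\in W}$ be a finite family of sets with $Z_t(S_w,S_{w'})\le\eta$ for all $w\ne w'$. Put $S_I=\bigcup_{w\in I}S_w$. Then*
$$\sum_{I\subseteq W}Z_t(S_I,S_{W\setminus I})\le2(1+\eta^{1/3})^{|W|}.$$

*Proof.* In statement 1, both events on the left imply $A\not\leftrightarrow B$. Their intersection is $\mathcal D$, which is empty unless the sets are disjoint. Since $\Pr_t[\mathcal D_A],\Pr_t[\mathcal D_B]\le Z_t(A,B)$, Theorem IV.1 gives $\Pr_t[\mathcal D]\le\eta^{1/3}Z_t(A,B)$. For statement 2, start with one set and add the others one at a time using statement 1. ∎

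The corollary also gives a short proof of the separation estimate that we need; compare [DERST].

**Proposition IV.3.** *Let $H$ have maximum degree at most $d$, and let $A,B$ be disjoint. Let $s>0$, $\lambda>1$ and $\eta>0$ satisfy*
$$\beta:=1-2\left(\frac{1+\eta^{1/3}}2\right)^{\lambda}>0.$$
*Suppose that every vertex $v$ lies in a connected set $S_v$ of at most $R$ vertices with $\Pr_s[S_v\not\leftrightarrow A\cup B]\le\eta$. Then for $t\ge\lambda s$,*
$$Z_t(A,B)\le\exp\big(-\rho\,(t-\lambda s)\operatorname{cut}(A,B)\big),\qquad \rho=\beta\left(\frac{1-e^{-s}}{4d}\right)^{2R}.$$

*Proof.* Define
$$\psi(t)=\min_{A',B'}\big[\lambda\log Z_s(A',B')-\log Z_t(A',B')\big],$$
where the minimum is over disjoint $A'\supseteq A$ and $B'\supseteq B$. By (F1), $\psi(\lambda s)\ge0$. Also $\psi(t)\le-\log Z_t(A,B)$. As a minimum of finitely many smooth functions, $\psi$ is locally Lipschitz. It therefore suffices to prove $\psi'(t)\ge\rho\operatorname{cut}(A,B)$ wherever the derivative exists.

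Fix such a $t$ and a minimizing pair $(A',B')$. Let $\nu_t$ and $\nu_s$ be $\Pr_t$ and $\Pr_s$ conditioned on $A'\not\leftrightarrow B'$. By Russo's formula,
$$\psi'(t)=\sum_e\nu_t[e\text{ joins }K(A')\text{ to }K(B')].\tag{1}$$
Comparison with the pairs $(A',B'\cup S_v)$ and $(A'\cup S_v,B')$ gives
$$\nu_t[S_v\not\leftrightarrow A']\le\nu_s[S_v\not\leftrightarrow A']^\lambda,\qquad \nu_t[S_v\not\leftrightarrow B']\le\nu_s[S_v\not\leftrightarrow B']^\lambda.\tag{2}$$
If a comparison pair is not disjoint, both sides of its inequality vanish.

Let $z=(1+\eta^{1/3})/2$ and $U=\{v\notin B':\nu_s[S_v\not\leftrightarrow A']\le z\}$. This set contains $A$ and avoids $B$. By Corollary IV.2(1), every $v\notin U$ has $\nu_s[S_v\not\leftrightarrow B']\le z$. For an edge $uv$ with $u\in U$ and $v\notin U$, inequality (2) thus gives
$$\nu_t[S_u\leftrightarrow A',\ S_v\leftrightarrow B']\ge1-2z^\lambda=\beta.$$

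We now make a local modification, as in [AG]. Fix a spanning tree of $S_u\cup S_v$ containing $uv$. Given a configuration in the last event, open the edges of this tree in a fixed order, stopping just before $A'$ and $B'$ become connected. In the resulting configuration, some tree edge joins $K(A')$ to $K(B')$.

This map is at most $2^{2R}$-to-one, and it multiplies probabilities by at least $(1-e^{-s})^{2R}$. The edges of the tree therefore contribute at least $\beta((1-e^{-s})/2)^{2R}$ to (1). Each edge belongs to at most $(2d)^{2R}$ of these trees. Hence $\psi'(t)\ge\rho|\partial U|\ge\rho\operatorname{cut}(A,B)$. ∎

## V. The Probability of Extending a Coloring

For $A\subseteq V\times\{\pm1\}$, let $-A$ be obtained by flipping all signs. If $A\cap-A=\emptyset$, we call $A$ a *partial coloring*. Its *support* is its projection to $V$. Let $\mathcal C(A)$ be the event that $A$ extends to a proper two-coloring of the open components meeting its support. This event is decreasing.

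Let $\ell=\lceil n/\tau\rceil$. Partition $V$ into connected *cells* with sizes between $\ell$ and $(d+1)\ell$. To do so, root a spanning tree and repeatedly remove a deepest descendant subtree with at least $\ell$ vertices. Each such subtree has at most $d\ell$ vertices. Attach any remainder to an adjacent cell.

**Proposition V.1.** *There are $c_1,R_1>0$, depending only on $d$ and $\epsilon$, such that every partial coloring $A$ whose support meets $j\ge R_1$ cells satisfies $\Pr_{t_5}[\mathcal C(A)]\le e^{-c_1j}$.*

For a partial coloring $U$, let $\operatorname{out}(U)$ count the edges of $G$ leaving its support. Let $\operatorname{mono}(U)$ count the monochromatic edges inside its support. In $\widetilde G$ we have $|\partial U|=\operatorname{out}(U)+2\operatorname{mono}(U)$.

**Lemma V.2.** *Every partial coloring satisfies $\operatorname{out}(U)+\operatorname{mono}(U)\ge\tau|U|/n$.*

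*Proof.* Assume $U\ne\emptyset$. We use correlated rounding, as in [KT]. Let $U_1,U_2,\dots$ be images of $U$ under independent uniform automorphisms of $G$. Color each vertex according to the first $U_i$ whose support contains it.

Call an edge *defective* for $U_i$ if it is counted by $\operatorname{out}(U_i)$ or $\operatorname{mono}(U_i)$. An edge $e$ ends up monochromatic only if it is defective for the first $U_i$ whose support meets it. Each support meets $e$ with probability at least $|U|/n$. Hence
$$\Pr[e\text{ is monochromatic}]\le\frac n{|U|}\Pr[e\text{ is defective for }U_1].$$
Sum over $e$, and use that every two-coloring has at least $\tau$ monochromatic edges. ∎

*Proof (Proposition V.1).* We first show that $\operatorname{cut}(A,-A)\ge j/4$ in $\widetilde G$. Let $U_0$ contain $A$ and avoid $-A$. Then $U=U_0\setminus(-U_0)$ is a partial coloring containing $A$, and $|\partial U|\le2|\partial U_0|$.

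Each of the $j$ cells either lies in the support of $U$ or contains an edge leaving that support. By Lemma V.2, at most $|U|/\ell\le|\partial U|$ cells are of the first kind. At most $\operatorname{out}(U)\le|\partial U|$ are of the second. Thus $j\le4|\partial U_0|$.

Apply Proposition IV.3 to $\widetilde G$ with $s=t_2$, $\lambda=1+\gamma$ and $t=t_4$. Choose $\eta$ so that $\beta>0$, and take $R=R_1:=R(\eta)$. Lemma II.1 verifies the hypothesis. Writing $\widetilde{\Pr}$ for independent percolation on $\widetilde G$, we obtain
$$\widetilde{\Pr}_{t_4}[A\not\leftrightarrow-A]\le e^{-cj}.\tag{3}$$

It remains to compare $\widetilde G$ with $G$. On $\mathcal C(A)$, the extension is a unique partial coloring $\mathbf U$. For a partial coloring $U\supseteq A$, let $\kappa_t(U)$ be the probability that every vertex of $U$ is connected to $A$ inside $\widetilde G[U]$. The edges of $\widetilde G[U]$ correspond bijectively to the properly colored edges in the support of $U$. Therefore
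$$\Pr_t[\mathcal C(A),\ \mathbf U=U]=\kappa_t(U)\,e^{-t(\operatorname{out}(U)+\operatorname{mono}(U))},$$
$$\widetilde{\Pr}_t[K(A)=U]=\kappa_t(U)\,e^{-t(\operatorname{out}(U)+2\operatorname{mono}(U))}.$$
Summing over $U$ gives
$$\mathbb E_t\big[\mathbf 1_{\mathcal C(A)}e^{-t\operatorname{mono}(\mathbf U)}\big]\le\widetilde{\Pr}_t[A\not\leftrightarrow-A].$$

For $\mathcal C(A)$ to persist from $t_4$ to $t_5$, all monochromatic edges of $\mathbf U$ must stay closed. Since $\gamma\le(t_5-t_4)/t_4\le1$, Jensen's inequality gives
$$\Pr_{t_5}[\mathcal C(A)]\le\mathbb E_{t_4}\big[\mathbf 1_{\mathcal C(A)}e^{-(t_5-t_4)\operatorname{mono}(\mathbf U)}\big]\le\widetilde{\Pr}_{t_4}[A\not\leftrightarrow-A]^\gamma.$$
Now apply (3). ∎

## VI. Summing over Colorings

A direct union bound over the colorings of $j$ points costs $2^j$, which overwhelms Proposition V.1. We use instead the following consequence of (F1). For decreasing events $\mathcal D_a$ and $1\le i\le8$,
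$$\Pr_{t_{i+1}}\Big[\bigcup_a\mathcal D_a\Big]\le\Big(\max_a\Pr_{t_i}[\mathcal D_a]\Big)^{\gamma}\sum_a\Pr_{t_i}[\mathcal D_a].\tag{4}$$
Once points are replaced by large balls, Corollary IV.2 bounds the sum on the right.

*Proof (Proposition III.4).* Put $c_2=\gamma^2c_1\delta/4$, define $\eta$ by $6\eta^{1/3}=c_2$, and take $r=R(\eta)$. For large $n$, each ball has at least $R(\eta)$ vertices. By Lemma II.1, Corollary IV.2(2) then applies to any family of balls at any $t\ge t_2$.

Let $\Lambda_I$ be the union of the balls centered in $I$. Set $\mu=\pi n/((d+1)\ell)$, so that $\mu\ge c\tau$. We prove the proposition with the deletion budget $h=\lfloor c_3\mu\rfloor$, where $c_3$ is chosen at the end.

*Step 1: Sampling the active vertices.* By McDiarmid's inequality, there are at most $2\pi n$ active vertices except with probability $e^{-cn}$. Let $\mathcal F$ be the event that this bound holds and that some $F$ with $|F|\le h$ has more than $\delta\pi n$ $F$-bad vertices.

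Mark at most one vertex in each cell, so that each vertex is marked with probability $1/((d+1)\ell)$. Do this independently across cells and independently of $(\omega_0,\zeta)$. Let $W$ be the set of marked active vertices.

Fix a configuration in $\mathcal F$ and a witness $F$. Since $\mu$ is large, Chebyshev's inequality shows that with probability at least $1/2$,
$$|W|\le3\mu\quad\text{and}\quad W\text{ contains at least }\delta\mu/2\ F\text{-bad vertices}.\tag{5}$$
So $\Pr[\mathcal F]$ is at most twice the probability that (5) holds for some $|F|\le h$. Condition on $\zeta$ and the marks, with $|W|\le3\mu$. The law of $\omega_0$ is still $\Pr_{t_8}$. Put $M=2\exp(3\mu\eta^{1/3})$.

*Step 2: Summing over signs.* Fix $I\subseteq W$ with $|I|\ge\delta\mu/2$. Let $\mathcal B_I$ be the union of the events $\mathcal C(A)$, over all partial colorings $A$ with support $\Lambda_I$ that are proper on each $\Lambda_w$, $w\in I$.

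Suppose that a configuration lies in both $\mathcal C(A)$ and $\mathcal C(A')$. On each ball, the two colorings either agree everywhere or disagree everywhere. The same holds for their extensions on each component. Thus the set $J\subseteq I$ of centers where they disagree satisfies $\Lambda_J\not\leftrightarrow\Lambda_{I\setminus J}$. Since $A$ and $J$ determine $A'$, Corollary IV.2 gives
$$\sum_A\Pr_{t_5}[\mathcal C(A)]\le\sum_{J\subseteq I}Z_{t_5}(\Lambda_J,\Lambda_{I\setminus J})\le M.$$
The set $\Lambda_I$ meets at least $|I|\ge R_1$ cells. Proposition V.1 and (4) now give $\Pr_{t_6}[\mathcal B_I]\le Me^{-\gamma c_1\delta\mu/2}$.

*Step 3: Summing over supports.* For $W'\subseteq W$, define the decreasing event
$$\mathcal G(W')=\bigcup_{I\subseteq W',\ |I|\ge\delta\mu/2}\mathcal B_I\cap\{\Lambda_I\not\leftrightarrow\Lambda_{W'\setminus I}\}.$$
Apply (4), bounding the maximum by Step 2 and the sum by Corollary IV.2. We get
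$$\Pr_{t_7}[\mathcal G(W')]\le M^2e^{-\gamma^2c_1\delta\mu/2}=4e^{-c_2\mu}.$$

*Step 4: The adversary.* Suppose that (5) holds for $F$. Let $W'$ consist of the vertices of $W$ whose balls contain no edge of $F$, so that $|W\setminus W'|\le bh$. Let $I$ be the set of $F$-bad vertices of $W'$.

Every ball centered in $W'$ is fully open in $\omega-F$. Those centered in $I$ lie in bipartite components, and the others do not. Hence $\omega-F\in\mathcal G(W')$, and so $\omega_0-F\in\mathcal G(W')$.

We finish with the thinning argument of [ACCFR]. A sample of $\Pr_{t_7}$ is obtained from $\omega_0$ by closing each open edge independently with some probability $\rho_0\ge c$. This closes all of $F$ with probability at least $\rho_0^h$. The conditional probability that (5) holds for some $F$ is therefore at most
$$\rho_0^{-h}\cdot\sum_{i\le bh}\binom{\lfloor3\mu\rfloor}{i}\cdot4e^{-c_2\mu}\le4e^{-c_2\mu/2},$$
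provided that $c_3$ is small enough. Since $\mu\ge c\tau$, the proposition follows. ∎

## VII. The Decoding Error $|\alpha^*-\mathbf 1|_2$

The convergence bound in [GW, Proposition VI.1] depends on the decoding error and on the covariance of the decoded weights. Theorem III.1 gives information on both throughout the supercritical range.

**Corollary VII.1.** *In the setting of Theorem III.1, suppose that $G$ is non-bipartite.*

1. *For every $k\ge1$,*
$$0\le\tfrac1n\mathbb E|\alpha^*-\mathbf 1|_2^2-\mathbb E\big[(\alpha_v^*-1)^2\,\mathbf 1_{|K_v|<k}\big]\le Ce^{-ck\tau/n}.$$
*The subtracted term depends only on $p$ and the ball of radius $k$ in $G$.*
2. *The operator norm of $\operatorname{Cov}(\alpha^*)$ is at most $C(n/\tau)^2$.*
3. *With probability at least $1-Ce^{-c\tau}$, no choice of $c\tau$ further stragglers increases $\frac1n|\alpha^*-\mathbf 1|_2^2$ by more than $2\epsilon$.*

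*Proof.* Recall that $|\alpha_v^*-1|\le1$, and that $\alpha_v^*=1$ on non-bipartite components. Statement 1 follows from Theorem III.1(1) and transitivity.

For statement 2, let $\Delta_e$ be the change in $\alpha^*$ when a closed edge $e$ is opened. Its entries have absolute value at most $2$. It is supported on the bipartite components, at most two, that contain an endpoint of $e$. A component $K$ touches at most $d|K|$ edges. For a unit vector $y$, the Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{Var}\langle y,\alpha^*\rangle\le\sum_e\mathbb E\big[\langle y,\Delta_e\rangle^2\mathbf 1_{e\text{ closed}}\big]\le8d\sum_vy_v^2\,\mathbb E\big[|K_v|^2\mathbf 1_{K_v\text{ bipartite}}\big].$$
By Theorem III.1(1), this is at most $C(n/\tau)^2$.

For statement 3, consider the components of $G(p)-F$. Those containing no endpoint of $F$ are unchanged. The others of size at most $k_0$ cover at most $2k_0|F|\le\epsilon n$ vertices, for small $c$. The remaining bipartite components cover fewer than $\epsilon n$ vertices, by Theorem III.1(2). ∎

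## VIII. Conclusion

For a vertex-transitive assignment graph of bounded degree, exact decoding on the giant component requires no expansion. The frustration index determines, up to constants, the exponential cost of losing all odd cycles and the number of adversarial stragglers needed to remove them. Two questions remain.

1. Our constants depend on $d$. When the survival probability $q=1-p$ is small and exceeds the threshold for a giant by a factor $1+\epsilon$, does Theorem III.1(3) hold with $q\tau$ in place of $\tau$, uniformly in $d$?
2. With the first two exponents fixed at $1/2$, what is the best third exponent in Theorem IV.1? It lies in $[1/3,1/2)$.

## Appendix: Proofs of Lemma II.1 and Corollary III.2

Let $q_i=1-e^{-t_i}$ and $\Delta=q_2-q_1$. The numbers $q_1$, $\Delta$ and $1-q_2$ are bounded below in terms of $\epsilon$. By (F3) and Jensen's inequality, an increasing event with $\int_{q_1}^{q_2}\iota(q)\,dq\le\kappa$ satisfies
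$$\log\frac{P(q_2)}{1-P(q_2)}\ge\log P(q_1)+c_0\Delta\log\frac\Delta\kappa.\tag{6}$$
We also use that every edge orbit of a vertex-transitive graph on $N$ vertices has at least $N/2$ edges.

*Proof (Lemma II.1).* We combine Schramm's two-point argument, recorded in [EH1], with a ghost-field use of (F3), as in [EH2]. Let $H$ be $G$ or $\widetilde G$, with $N$ vertices.

In $G$ we have $\mathbb E_{t_1}|K_v|\ge\epsilon^3n$. The same bound holds in $\widetilde G$ by the coupling of [BS]: explore a component of $G$, testing only edges to new vertices, and lift each tested edge.

Put $a=\epsilon^3/20$, and join two vertices in an auxiliary graph if their connection probability at $t_1$ is at least $a$. This graph contains $H$, so it is connected. Its closed neighborhoods have at least $aN$ vertices, so its diameter is at most $3/a$. Harris's inequality gives
$$\Pr_{t_1}[u\leftrightarrow v]\ge\theta:=a^{3/a}\quad\text{for all }u,v.$$

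Fix a large $k$. Let $a_q(e)$ be the probability that, with $e$ removed, its endpoints lie in distinct components of size at least $k$. Consider $f=\sum_K\min(1,|K|/k)$, summed over components. It takes values in $[0,N/k]$ and never increases when an edge is opened. It drops by $1$ when two components of size at least $k$ merge. Russo's formula and the bound on edge orbits give
$$\int_0^1\max_ea_q(e)\,dq\le2/k.$$

Choose $j$, depending only on $k$ and $\epsilon$, with $q_2^{j-1}\le k^{-2}$. Add vertices $x$ and $y$ to $H$. Join $x$ to each vertex of $S$, and $y$ to each vertex of $T$, by internally disjoint new paths of length $j$. Percolate the enlarged graph. The event $x\leftrightarrow y$ implies $S\leftrightarrow T$ in $H$. If $|S|,|T|\ge q_1^{-j}$, its probability at $q_1$ is at least $\theta(1-1/e)^2$.

For $q\le q_2$, a new edge is pivotal with probability at most $k^{-2}$. If an edge $e$ of $H$ is pivotal, then its endpoints lie in distinct components of $H-e$, each containing the end of a fully open new path. This has probability at most $a_q(e)+4kq^j\le a_q(e)+4/k$. Thus (6) applies with $\kappa=6/k$. Taking $k$ large proves the lemma. ∎

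*Proof (Corollary III.2).* The event that some component has at least $\epsilon n$ vertices is increasing and invariant under automorphisms. Russo's formula and the bound on edge orbits give $\int\iota\le2/n$. Its probability at $q_1$ is at least $\epsilon$, so by (6) its probability in $G(p)$ tends to $1$.

Let $A$ be an optimal two-coloring of all of $V$. Then $\widetilde{\Pr}_{t_2}[A\not\leftrightarrow-A]=e^{-2t_2\tau}$, which tends to $0$ by Lemma II.1. Hence $\tau\to\infty$. Theorem III.1(2) with $F=\emptyset$ completes the proof. ∎
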